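# A One-Substitution Proof of Exact Convex Relaxation in Resistive Power Networks with Energy Storage and Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

***Abstract*—How little is needed to show that a resistive power network with batteries can be optimized by a convex program? Lou and Tan proved that their dynamic optimal power flow problem has an exact second order cone programming (SOCP) relaxation. Their model has positive line admittances, nonnegative voltage bounds and no lower bounds on the power injections. We prove their theorem, for every topology and every optimal solution, by one invertible substitution and one sign check. In the new variables, the relaxation is the original problem with optional extra losses on the lines, and it is always better to remove them. The underlying inequality is that of the square-root argument of Kim and Kojima, so the simplification lies in the steps around that inequality. The same substitution shows that the two problems have the same dual function when the power constraints are dualized.**

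## I. INTRODUCTION

Batteries let a power network buy energy in one period and use it in another. They also tie the periods together, so that the Optimal Power Flow (OPF) problem has to be solved over a whole horizon at once. Power is quadratic in voltage, and the problem is nonconvex even when all lines are purely resistive. It is therefore useful to know when a convex relaxation returns the true optimum, and to have a reason that is easy to check.

Kim and Kojima [2] showed that quadratic programs with nonpositive off-diagonal coefficients are solved by their semidefinite and Second Order Cone Programming (SOCP) relaxations. Their proof takes square roots of the diagonal of a relaxed solution. Lavaei, Rantzer and Low [3] applied this result to power networks (see also [4, Proposition 13]), and Sojoudi and Lavaei [5] treated more general sign patterns. A second line of work perturbs a relaxed solution on a line whose cone constraint is slack. It includes [6] for the branch flow model and [7], [8] for direct current networks, and is surveyed in [9]. Lou and Tan [1, Theorem 1] used a perturbation argument to prove exactness for resistive networks with storage.

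The shortest earlier route to that theorem known to us is to adapt the argument of [2]. In this paper, we shorten that route by making the square-root map invertible: we keep the part of the relaxed solution that it discards as a new variable. The relaxation and the original problem can then be read from a single display. The contributions are as follows:

1) We prove the theorem of [1] in its own model (positive admittances, nonnegative voltage bounds and load over-satisfaction). The proof uses no perturbation, case distinction, voltage recovery lemma or cited result, and it identifies all optimal solutions of the relaxation.
2) We compare it step by step with earlier proofs. The saving over [1] is substantial. The saving over the adaptation of [2] is modest and organizational, and we do not claim a new underlying idea.
3) We reuse the substitution to show that dualizing the power constraints gives the same dual function for both problems. For feasible problems with finite bounds, this yields the zero duality gap used in [1] without a strict feasibility condition.

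## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. The network has buses $\mathcal N=\{1,\ldots,N\}$ and lines $\mathcal E$, and $\Omega_i$ is the set of neighbors of bus $i$. A line $(i,j)$ has admittance $Y_{ij}=Y_{ji}>0$. The topology is arbitrary. Unless stated otherwise, each constraint holds for all buses, all lines and $t=1,\ldots,T$, and $\sum_{t,i}$ runs over these periods and all buses.

Given voltages $\mathbf V$, bus $i$ injects the current $\sum_{j\in\Omega_i}Y_{ij}(V_i-V_j)$ and hence the power

$$P_i(\mathbf V)=\sum_{j\in\Omega_i}Y_{ij}\,(V_i^2-V_iV_j).$$

In the matrix notation of [1], $P_i(\mathbf V)=\mathbf V^\top\mathbf Y_i\mathbf V$, and the transmission loss is $\sum_iP_i(\mathbf V)=\mathbf V^\top\mathbf Y\mathbf V$.

The battery at bus $i$ has level $b_i(t)$ and charge rate $r_i(t)$. Let $\mathbb B$ be the set of schedules $(\mathbf b,\mathbf r)$ with

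$$b_i(1)=B_i^0,\qquad b_i(t+1)\le b_i(t)+r_i(t),\qquad \underline r_i\le r_i(t)\le\overline r_i,$$

and $0\le b_i(t)\le B_i$ for $t=1,\ldots,T+1$. The battery cost is

$$H(\mathbf b)=\sum_{i\in\mathcal N}\sum_{t=1}^{T+1}\alpha_i\,(B_i-b_i(t)).$$

The dynamic OPF problem [1, (7)] is

$$\begin{aligned}
&\text{minimize} && \sum_{t,i}P_i(\mathbf V(t))+H(\mathbf b)\\
&\text{subject to} && P_i(\mathbf V(t))\le\overline p_i(t)-r_i(t),\\
&&& \underline V_i\le V_i(t)\le\overline V_i,\qquad(\mathbf b,\mathbf r)\in\mathbb B,\\
&\text{variables:} && \mathbf V,\mathbf b,\mathbf r.
\end{aligned}\tag{1}$$

Here $\overline p_i(t)$ is a generation capacity if positive, and minus a required demand if negative. The injections are bounded only from above, so a load may receive more than it requires. This is the load over-satisfaction assumption of [1]. The voltage bounds satisfy $0\le\underline V_i\le\overline V_i$, as is implicit in [1] when they are squared. Section V shows that neither assumption can simply be dropped.

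## III. CONVEX RELAXATION AND CHANGE OF VARIABLES

### A. SOCP convex relaxation

The relaxation [1, (8), (10)] has a variable $X_i(t)$ in place of $V_i^2(t)$ and a variable $W_{ij}(t)$ in place of $V_i(t)V_j(t)$:

$$\begin{aligned}
&\text{minimize} && \sum_{t,i}\sum_{j\in\Omega_i}Y_{ij}\,(X_i(t)-W_{ij}(t))+H(\mathbf b)\\
&\text{subject to} && \sum_{j\in\Omega_i}Y_{ij}\,(X_i(t)-W_{ij}(t))\le\overline p_i(t)-r_i(t),\\
&&& W_{ij}^2(t)\le X_i(t)X_j(t),\\
&&& \underline V_i^2\le X_i(t)\le\overline V_i^2,\qquad(\mathbf b,\mathbf r)\in\mathbb B,\\
&\text{variables:} && \mathbf X,\mathbf W,\mathbf b,\mathbf r.
\end{aligned}\tag{2}$$

Since $\mathbf X\ge\mathbf 0$, the second constraint is equivalent to the cone constraint $\|(2W_{ij},\,X_i-X_j)\|_2\le X_i+X_j$, so (2) is an SOCP. An infeasible problem is given the optimal value $+\infty$.

*Theorem 1 (Lou and Tan [1]):* Let $Y_{ij}>0$ on every line and $0\le\underline V_i\le\overline V_i$ at every bus. Then (1) and (2) have the same optimal value. The optimal solutions of (2) are exactly the points $(\mathbf X,\mathbf W,\mathbf b,\mathbf r)$ with

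$$X_i(t)=V_i^2(t),\qquad W_{ij}(t)=V_i(t)V_j(t),$$

where $(\mathbf V,\mathbf b,\mathbf r)$ is optimal for (1). In particular, every optimal solution of (2) gives one of (1) through $V_i(t)=\sqrt{X_i(t)}$.

*Proof:* Every pair $(\mathbf X,\mathbf W)$ with $\mathbf X\ge\mathbf 0$ can be written in exactly one way as

$$X_i(t)=V_i^2(t),\qquad W_{ij}(t)=V_i(t)V_j(t)-S_{ij}(t),\qquad V_i(t)\ge0,\tag{3}$$

and in these variables (2) reads

$$\begin{aligned}
&\text{minimize} && \sum_{t,i}\Big(P_i(\mathbf V(t))+\sum_{j\in\Omega_i}Y_{ij}S_{ij}(t)\Big)+H(\mathbf b)\\
&\text{subject to} && P_i(\mathbf V(t))+\sum_{j\in\Omega_i}Y_{ij}S_{ij}(t)\le\overline p_i(t)-r_i(t),\\
&&& 0\le S_{ij}(t)\le2V_i(t)V_j(t),\\
&&& \underline V_i\le V_i(t)\le\overline V_i,\qquad(\mathbf b,\mathbf r)\in\mathbb B,\\
&\text{variables:} && \mathbf V,\mathbf S,\mathbf b,\mathbf r.
\end{aligned}\tag{4}$$

Since $Y_{ij}>0$, resetting a nonzero $\mathbf S$ to $\mathbf 0$ keeps a feasible point feasible and strictly lowers its cost. Imposing $\mathbf S=\mathbf 0$ therefore changes neither the optimal value nor the optimal solutions, and (4) with $\mathbf S=\mathbf 0$ is (1). ■

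*Remark 1:* The bounds on $S_{ij}$ in (4) are the cone constraint $|W_{ij}|\le V_iV_j$ rewritten. Negative values of $W_{ij}$ and zero voltages are thus covered. The proof is the same whether $W_{ij}$ and $W_{ji}$ are one variable or two. It uses no property of $\mathbb B$ or $H$, so it applies to any storage constraints and cost that involve only $(\mathbf b,\mathbf r)$.

*Remark 2:* Physically, (4) allows line $(i,j)$ to draw an extra power $Y_{ij}S_{ij}(t)\ge0$ from bus $i$ and waste it. This is the only freedom that the relaxation adds.

### B. Comparison with earlier proofs

The proof in [1] supposes that a cone constraint is slack at an optimum. It lowers $X_i$ or $X_j$ if one of them is above its lower bound, raises $W_{ij}$ otherwise, and checks the cost and feasibility in each case. This gives $W_{ij}^2=X_iX_j$. Returning to voltages then uses an equivalent reformulation of (1), which requires excluding the negative root for $W_{ij}$.

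Li et al. [8] study a harder static problem with lower bounds on the injections. The part of their argument relevant here consists of a voltage recovery lemma, an equivalence theorem and an improvement lemma for a single line [8, Lemma 1, Theorem 1 and Lemma 3].

The closest argument is that of Kim and Kojima [2]. Adapted to prove all of Theorem 1, it has four steps:

1) Lift a feasible point of (1) to a feasible point of (2) of equal cost.
2) Round a feasible point of (2) by $V_i=\sqrt{X_i}$, and use $W_{ij}\le V_iV_j$ to check feasibility and cost.
3) Combine the two resulting inequalities between the optimal values.
4) Examine the case of equality to obtain $W_{ij}=V_iV_j$ at every optimum.

We take the square root and the inequality in Step 2 from [2]. The differences $\sqrt{X_iX_j}-W_{ij}$ also appear in [8, Section V-C], where they measure the error of this rounding. Using them as coordinates is what shortens the proof. Because (3) is a bijection, there are no longer two maps to check or two optimal values to compare. The single observation about resetting $\mathbf S$ gives the value, the recovery of the voltages and the tightness of every cone constraint.

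## IV. PRICE INTERPRETATION VIA LAGRANGE DUALITY

This section is not needed for Theorem 1. The decomposition in [1] attaches a price $\lambda_i(t)\ge0$ to each power constraint and relies on a zero duality gap, a property established for static resistive networks in [3], [10]. The Lagrangian of (1) is

$$L=\sum_{t,i}\Big((1+\lambda_i(t))P_i(\mathbf V(t))+\lambda_i(t)\,(r_i(t)-\overline p_i(t))\Big)+H(\mathbf b).$$

By (4), the corresponding Lagrangian of (2) is

$$\widehat L=L+\sum_{t,i}(1+\lambda_i(t))\sum_{j\in\Omega_i}Y_{ij}S_{ij}(t).\tag{5}$$

Thus a unit of wasted power costs one unit as a loss, plus the price at the bus that supplies it. Let $d(\boldsymbol\lambda)$ and $\widehat d(\boldsymbol\lambda)$ be the infima of $L$ and $\widehat L$ over the remaining constraints of (1) and (2), respectively.

*Corollary 1:* Under the assumptions of Theorem 1, $d(\boldsymbol\lambda)=\widehat d(\boldsymbol\lambda)$ for all $\boldsymbol\lambda\ge\mathbf 0$. If, in addition, (1) is feasible and all its bounds are finite, then $\sup_{\boldsymbol\lambda\ge\mathbf 0}d(\boldsymbol\lambda)$ is the optimal value of (1).

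*Proof:* The coefficients of $\mathbf S$ in (5) are positive, so resetting $\mathbf S$ to $\mathbf 0$ gives $\widehat d=d$.

For the second claim, we use the following case of Sion's minimax theorem [11]. If $C$ and $\Lambda$ are nonempty convex subsets of Euclidean spaces, $C$ is compact, and $F$ is continuous on $C\times\Lambda$, convex in its first argument and concave in its second, then

$$\inf_C\sup_\Lambda F=\sup_\Lambda\inf_CF.$$

Let $C$ be the set of $(\mathbf X,\mathbf W,\mathbf b,\mathbf r)$ satisfying all constraints of (2) except the power constraints. It is nonempty, convex and compact. Let $\Lambda$ be the nonnegative orthant and let $F=\widehat L$, which is affine in $(\mathbf X,\mathbf W,\mathbf b,\mathbf r)$ and in $\boldsymbol\lambda$ separately. The left side is the optimal value of (2), and hence of (1). The right side is $\sup\widehat d=\sup d$. ■

The corollary does not assert that the supremum is attained.

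## V. EXAMPLES

Two examples show the role of the assumptions. Both have two buses, $Y_{12}=1$, $W_{12}=W_{21}$ and $T=1$. The batteries are idle and free: $\underline r_i=\overline r_i=\alpha_i=0$ and $B_i^0=B_i$.

### A. Load over-satisfaction

Fix $V_1=2$ and $V_2=1$ through the voltage bounds, and let $\overline p_1=3$ and $\overline p_2=-1/2$. The injections in (4) are $2+S_{12}$ and $-1+S_{12}$. The feasible range is $0\le S_{12}\le1/2$, and the cost $1+2S_{12}$ is least at $S_{12}=0$, as Theorem 1 predicts.

If bus 2 had to absorb exactly $1/2$, the original problem would be infeasible, while the relaxation would remain feasible with $S_{12}=1/2$.

### B. Sign of the voltage bounds

Let $V_1=1$, $-2\le V_2\le2$ and $\overline p_1=\overline p_2=3$. Problem (1) has value $0$, attained at $V_2=1$. The squared bounds in (2) force $X_2=4$, so its cost is $5-2W_{12}\ge1$. With a negative lower voltage bound, (2) therefore need not be a relaxation of (1) at all.

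## VI. CONCLUSION

For resistive networks with positive admittances, nonnegative voltage bounds and load over-satisfaction, one substitution turns the SOCP relaxation of Lou and Tan into their dynamic OPF problem with optional wasted power. Removing the waste preserves feasibility and lowers the cost, which proves exactness for every topology and every optimal solution. The argument condenses the square-root method of Kim and Kojima, and it also identifies the dual functions obtained by pricing the power constraints of the two problems.

## REFERENCES

[1] X. Lou and C. W. Tan. Convex relaxation and decomposition in large resistive power networks with energy storage. *Proc. of IEEE SmartGridComm*, 2013.

[2] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications*, 26(2):143–154, 2003.

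[3] J. Lavaei, A. Rantzer, and S. H. Low. Power flow optimization using positive quadratic programming. *Proc. of IFAC World Congress*, 2011.

[4] A. Rantzer. Distributed control of positive systems. arXiv:1203.0047, 2012.

[5] S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM Journal on Optimization*, 24(4):1746–1778, 2014.

[6] M. Farivar and S. H. Low. Branch flow model: Relaxations and convexification (Parts I, II). *IEEE Trans. on Power Systems*, 28(3), 2013. arXiv:1204.4865.

[7] L. Gan and S. H. Low. Optimal power flow in direct current networks. *IEEE Trans. on Power Systems*, 29(6):2892–2904, 2014.

[8] J. Li, F. Liu, Z. Wang, S. H. Low, and S. Mei. Optimal power flow in stand-alone DC microgrids. arXiv:1708.05140, 2017.

[9] S. H. Low. Convex relaxation of optimal power flow, Part II: Exactness. *IEEE Trans. on Control of Network Systems*, 1(2), 2014. arXiv:1405.0814.

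[10] J. Lavaei and S. H. Low. Zero duality gap in optimal power flow problem. *IEEE Trans. on Power Systems*, 27(1):92–107, 2012.

[11] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.
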